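\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\Diag{{\rm Diag}}
\def\supp{{\rm supp}}
\def\CNP{\texttt{CNP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Newton Systems Does a Sparse LCP Need?\\
Nearly Tight Deterministic Bounds for\\ Symmetric Positive Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton-type methods for the linear complementarity problem (LCP) are often built on the expectation that a sparse solution is cheaper to find. We quantify this expectation when the $n\times n$ matrix $M$ is symmetric positive semidefinite and some solution has at most $s$ nonzero entries. Let $N=\min\{(ns)^{1/3},\sqrt n\}$. We give a deterministic method that reaches accuracy $\epsilon$ after solving $O(N\log^2 n\,\log(1/\epsilon))$ linear systems in $M$ plus a positive diagonal matrix. Accuracy is measured in the associated quadratic objective, relative to given bounds on the data and the solution. No restricted isometry, conditioning or nondegeneracy assumption is made. We then prove that, for every $s\ge2$, any deterministic method that accesses $M$ through products and through solves with a positive definite regularizer needs $\Omega(N/\log^8 n)$ of them, already at inverse polynomial accuracy. So in this model, and up to logarithmic factors, sparsity improves on the classical $\sqrt n$ bound exactly when $s\ll\sqrt n$. The lower bound does not extend to randomized methods that may use exhaustive search.
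\end{abstract}

\noindent{\bf AMS subject classifications.} 90C33, 90C20, 90C51, 90C60

\section{Introduction}

Given $M\in\R^{n\times n}$ and $q\in\R^n$, the linear complementarity problem (LCP) \cite{CPS} asks for a vector $x$ such that
\begin{equation}\label{lcp}
x\ge0,\qquad Mx+q\ge0,\qquad \ip{x}{Mx+q}=0 .
\end{equation}
In this paper $M$ is always symmetric positive semidefinite. The solutions of \eqref{lcp} are then the minimizers over $x\ge0$ of
\[
f(x):=\tfrac12\ip{x}{Mx}+\ip qx .
\]
Nonnegative least squares and the lasso have this form, and their solutions often have only $s\ll n$ nonzero entries.

Zhou, Shang, Pan and Li \cite{ZSPL} studied this situation under the name \emph{sparse LCP}. They minimized a merit function by Newton hard thresholding pursuit \cite{ZXQ}, and observed fast convergence on symmetric positive semidefinite test problems. Their convergence theorem concerns stationary points. It does not bound the work needed to reach a solution, and so leaves open what sparsity is worth in the worst case. We answer this question for the usual unit of work of a second order method, the \emph{Newton system}
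\begin{equation}\label{newton}
(M+D)\,z=c,\qquad D\ \text{diagonal and positive definite}.
\end{equation}
The answer is governed by
\[
N(n,s):=\min\{(ns)^{1/3},\ \sqrt n\}.
\]

\subsection{Earlier bounds}
Methods that keep their iterates sparse have global guarantees under restricted conditioning assumptions; see for example \cite{AS}. The same holds for recovery by $\ell_1$ minimization \cite{CZ}.

Interior point methods need no such assumptions. They solve $O(\sqrt n\log(1/\epsilon))$ Newton systems \cite{Ren,KMY}, whether or not the solution is sparse. For linear programs, Lee and Sidford \cite{LS} replaced $n$ by the rank of the constraint matrix, up to logarithmic factors, by using leverage scores. The exponent $1/3$ is known for approximate $\ell_\infty$ regression \cite{CKMST,EV}. Vladu \cite{V} obtained it for \eqref{lcp} when $M$ is a symmetric M-matrix. The recent work \cite{MVV} improves the dependence on the handicap for sufficient matrices, and its bound remains $\sqrt n$ in the monotone case.

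In the other direction, the lower bounds of \cite{TY,DNT,ABGJ} concern particular families of interior point methods.

\subsection{Contributions}
Our results are as follows.
\begin{itemize}
\item[i)] We introduce a merit function that carries an estimate of the slack, and a deterministic method, clipped Newton pursuit (\CNP), based on it. Suppose $x^*\ge0$ has at most $s$ nonzero entries and $\|x^*\|_1\le R$, with $s$ and $R$ given. Then \CNP\ finds $x>0$ with $f(x)\le f(x^*)+\epsilon$ using $O(N(n,s)\log^2n)$ Newton systems per bit of accuracy; see Theorem \ref{upper}. The result also applies to linear programs with a sparse optimal solution.
\item[ii)] We prove a lower bound of order $N(n,s)/\log^8n$ for every $s\ge2$; see Theorem \ref{lower}. It holds for all deterministic methods that access $M$ through the queries of Definition \ref{query}, which include \eqref{newton}. Thus the exponents of both $n$ and $s$ in i) are optimal for such methods.
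\item[iii)] We show that determinism is essential in ii). A randomized method that uses exhaustive search needs only $O(s\log n)$ queries per bit; see Proposition \ref{random}.
\end{itemize}

\subsection{Organization}
Section \ref{pre} defines the query model and recalls two probabilistic facts. Section \ref{merit} introduces the merit function and the two steps that act on it. Section \ref{method} presents \CNP\ and its complexity, and Section \ref{lb} presents the lower bound. Section \ref{conc} concludes. All proofs are in the appendix.

\subsection{Notation}
We assume $n\ge2$. The all-ones vector is $e$, the unit vectors are $e_i$, and $x\circ y$ is the entrywise product. We write $\|x\|_0$ for the size of $\supp(x)$, $\|\cdot\|$ for the Euclidean and spectral norms, and $1_P$ for the indicator vector of a set $P$. For $Q\succeq0$, put $\ip xy_Q:=\ip x{Qy}$ and $\|x\|_Q^2:=\ip xx_Q$. Arithmetic is exact, and all constants hidden in $O(\cdot)$ are absolute.

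\section{Preliminaries}\label{pre}

\begin{definition}\label{query}
A \emph{query} consists of an affine subspace $\mathcal Z\subseteq\R^n$, a symmetric positive definite matrix $D$ and a vector $c$. Its \emph{answer} is
\[
z=\operatorname*{argmin}_{z\in\mathcal Z}\ \tfrac12\ip z{(M+D)z}-\ip cz ,
\]
together with $Mz$.
\end{definition}

The choice $\mathcal Z=\R^n$ gives \eqref{newton}, even with a nondiagonal $D$. A coordinate subspace gives a Newton system on a working set, and a single point gives a product with $M$.

The following facts are used only for Section \ref{lb}.

\begin{proposition}\label{facts}
\begin{itemize}
\item[1)] {\rm\cite{Tropp}} Let $X_i$ be independent positive semidefinite $m\times m$ matrices with $\|X_i\|\le\eta$ and $\sum_i\mathbb EX_i=I$. Then $\sum_iX_i\succeq\frac12I$ with probability at least $1-m\exp(-1/(8\eta))$.
\item[2)] {\rm\cite{DS}} For $k\ge d$, all singular values of a $k\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt k$ with probability at least $1-2\exp(-u^2/2)$.
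\end{itemize}
\end{proposition}

\section{A merit function with a slack estimate}\label{merit}

Let $K=O(\log n)$ be the least positive integer with $2^K\ge2000Kn$, so that $K\ge15$. Set
\begin{equation}\label{par}
\delta:=\frac{10^{-5}}{K^2\min\{s,\sqrt n\}},\qquad \theta:=\frac1{2K}.
\end{equation}
For vectors $x,b>0$ and a scalar $\mu>0$, define
\[
\Phi_\mu(x,b):=f(x)+\frac\mu K\sum_{i=1}^np_i,\qquad p_i:=\Big(\frac{\mu}{x_ib_i}\Big)^K .
\]
The vector $b$ estimates the slack $Mx+q$, and the second term penalizes products $x_ib_i$ below $\mu$. No feasibility is required of $Mx+q$ itself.

\subsection{The search direction}
Put $X:=\Diag(x)$ and $w_i:=\delta^{-1}+4Kp_i$. We model the step from $x$ to $x+x\circ u$ by the quadratic $\ip gu+\frac12\ip u{Hu}$, where
\begin{equation}\label{model}
g:=\frac{x\circ(Mx+q)}\mu-p,\qquad H:=\frac{XMX}{\mu}+\Diag(w).
\end{equation}
Algorithm \ref{search} either finds a bounded step on which this model decreases, or returns a certificate. It adapts the reweighting method of Ene and Vladu \cite{EV}, which in turn builds on \cite{CKMST}.

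\begin{algorithm}[ht]
\caption{Reweighted Newton search}\label{search}
\begin{algorithmic}
\STATE Set $E=\delta n$, $\rho=1/(5K)$, $\nu=\lceil(1+2\delta E/\rho^2)^{1/3}\rceil$ and $r=0$.
\WHILE{fewer than $\nu$ vectors have been stored}
\STATE Solve $(H+\Diag(r))u=-g$. If $-\ip gu\le E$, return the \emph{certificate} $(u,r)$.
\STATE Rescale $u$ so that $\ip gu=-E$. If $\|u\|_\infty\le\nu\rho$, store $u$.
\STATE Set $r_i\leftarrow(\delta^{-1}+r_i)\max\{1,u_i^2/\rho^2\}-\delta^{-1}$ for all $i$.
\ENDWHILE
\RETURN the average of the stored vectors as a \emph{direction}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Algorithm \ref{search} solves at most $2\nu$ systems.
\begin{itemize}
\item[1)] A direction $u$ satisfies $\|u\|_\infty\le\theta$ and $\ip gu+\frac12\ip u{Hu}\le-\delta n/2$.
\item[2)] A certificate satisfies $r\ge0$, $\ \ip u{(H+\Diag(r))u}\le\delta n$ and $\|r\|_1\le50K^2\delta n$.
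\end{itemize}
\end{lemma}

\subsection{Primal and dual steps}
Given a direction $u$, the \emph{primal step} replaces $x$ by $x+x\circ u$. Given a certificate $(u,r)$, the \emph{dual step} keeps $x$, computes $y:=M(x+x\circ u)+q$, and replaces $b$ by
\begin{equation}\label{dual}
b_i^+:={\rm median}\{(1-\theta)b_i,\ \ (1-\delta)b_i+\delta y_i,\ \ (1+\delta)b_i\}.
\end{equation}
We call the index $i$ \emph{clipped} if $(1-\delta)b_i+\delta y_i<(1-\theta)b_i$.

To analyse these steps, fix $x^*\ge0$ and consider the potential
\[
\Lambda:=\frac{\Phi_\mu(x,b)-f(x^*)+\frac14\ip b{x^*}}{\mu n}.
\]
A dual step is \emph{bad} if some clipped index has $b_ix_i^*>\mu$. The method cannot tell whether a step is bad.

\begin{lemma}\label{lem:step}
Suppose $f(x)\ge f(x^*)$ and $\Lambda\le2000$.
\begin{itemize}
\item[1)] A primal step lowers $\Lambda$ by at least $\delta/2$.
\item[2)] A dual step that is not bad changes $\Lambda$ by at most $\delta(122-\Lambda/4)$.
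\item[3)] A bad step raises $\Lambda$ by at most $2120\,\delta$.
\item[4)] If $s\ge\sqrt n$, no index is clipped.
\end{itemize}
\end{lemma}

\section{Clipped Newton pursuit}\label{method}

\subsection{Framework of \CNP}
The inputs are $s$, a radius $R>0$, a number $G_0\ge\frac12R^2\max_{ij}|M_{ij}|+2R\|q\|_\infty$, and an accuracy $\epsilon\in(0,G_0]$. The method is stated in Algorithm \ref{cnp}.

\begin{algorithm}[ht]
\caption{\CNP: Clipped Newton Pursuit}\label{cnp}
\begin{algorithmic}
\STATE Initialize $\mu=G_0/n$, $x=(R/n)e$ and $b_i=\mu/x_i$.
\FOR{$\lceil\log_2(1000G_0/\epsilon)\rceil$ phases}
\FOR{$\lceil1100/\delta\rceil$ steps}
\STATE Run Algorithm \ref{search} on \eqref{model}.
\STATE Take the primal step if it returns a direction, and the dual step otherwise.
\ENDFOR
\STATE Halve $\mu$.
\ENDFOR
\RETURN the iterate $x$ with the least value of $f$.
\end{algorithmic}
\end{algorithm}

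{\bf (a) Cost of a system.} We have $H+\Diag(r)=\mu^{-1}X(M+D)X$ with $D=\mu X^{-2}\Diag(w+r)$. So every system has the form \eqref{newton}. Its solution also yields $Mz=c-Dz$, and hence only one explicit product, $Me$, is needed. The remaining work is $O(n\log n)$ arithmetic operations per system.

{\bf (b) Role of sparsity.} Clipping discards information about the negative entries of $y$. This is harmless outside $\supp(x^*)$. Inside $\supp(x^*)$ it can do harm only $O(K^2)$ times per index and phase, because $b_i$ falls quickly when clipped and rises only slowly. The counting is reminiscent of Clarkson's reweighting argument \cite{Cl}. It permits a step parameter $\delta$ of about $1/s$, in place of $1/\sqrt n$. Each step then costs about $(n/s^2)^{1/3}$ systems.

\subsection{Convergence analysis}

\begin{theorem}\label{upper}
Let $M$ be symmetric positive semidefinite. Let $x^*\ge0$ be any vector with $\|x^*\|_0\le s$ and $\|x^*\|_1\le R$. Then \CNP\ returns $x>0$ with $f(x)\le f(x^*)+\epsilon$, and it solves
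\[
O\big(N(n,s)\,\log^2n\,\log(2G_0/\epsilon)\big)
\]
Newton systems.
\end{theorem}

The vector $x^*$ need not solve \eqref{lcp}. This freedom is used in the last part of the next result.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{upper}, the output $x$ has the following properties.
\begin{itemize}
\item[1)] If $x^*$ solves \eqref{lcp} and $L>0$ bounds the diagonal of $M$, then
$\|\min\{Lx,Mx+q\}\|_\infty\le\sqrt{2L\epsilon}$.
\item[2)] Suppose $x^*$ solves \eqref{lcp}, $M\succ0$, and the nonzero entries of $x^*$ are at least a known $\xi>0$. If $\epsilon<\lambda_{\min}(M)\xi^2/8$, then $T:=\{i:x_i>\xi/2\}$ equals $\supp(x^*)$. One further system, $M_{TT}x^*_T=-q_T$, gives $x^*$ exactly.
\item[3)] Suppose $x^*$ solves the linear program $\min\{\ip cx:Ax=d,\ x\ge0\}$, which has a dual optimal solution of norm at most $Y$. Take $M=\beta A^\top A$ and $q=c-\beta A^\top d$ with $\beta>0$. Then
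\[
\ip cx\le\ip c{x^*}+\epsilon,\qquad \|Ax-d\|\le2Y/\beta+\sqrt{2\epsilon/\beta}.
\]
The parameter $\beta$ enters the number of systems only through $\log G_0$.
\end{itemize}
\end{corollary}

\begin{remark}
The iterates of \CNP\ are dense, and its systems have order $n$. Theorem \ref{upper} bounds the number of these systems, not the bit complexity. We have not tried to optimize the constants.
\end{remark}

\section{A matching lower bound}\label{lb}

\subsection{Deterministic methods}
A deterministic method knows $q$, chooses each query as an arbitrary function of the previous answers, and outputs a vector $x\ge0$. Its other computations are free.

\begin{theorem}\label{lower}
Let $n$ exceed a suitable absolute constant, let $2\le s\le n$, and let $q=-e$. Consider a deterministic method that makes fewer than $\lfloor N(n,s)/\ln^8n\rfloor$ queries. Then there is a symmetric positive semidefinite $M$ with $\|M\|\le n^3$ such that
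\begin{itemize}
\item[1)] the problem \eqref{lcp} has a solution $x^*$ with $\|x^*\|_0\le s$ and $\|x^*\|_1=1$;
\item[2)] the output $x$ of the method satisfies $f(x)>f(x^*)+1/n$.
\end{itemize}
\end{theorem}

On these instances \CNP\ reaches accuracy $1/n$ with $O(N(n,s)\log^3n)$ queries. Hence Theorems \ref{upper} and \ref{lower} agree up to logarithmic factors for all $2\le s\le n$.

The proof uses a resisting oracle in the sense of Nemirovski and Yudin \cite{NY}. It builds $M=ee^\top+\sum_ja_ja_j^\top$ one term at a time. A positive vector $h$ witnesses that no nonnegative combination of the answers is nearly orthogonal to all the $a_j$. At the same time the $a_j$ must keep a sparse nonnegative common null vector. The construction runs in epochs, each of which hides one entry of that vector in a pool of about $n/s^2$ indices. Two ingredients are borrowed. Indices of high leverage are removed as in the outlier removal of \cite{DV}, and vectors are thinned by Maurey's sampling method \cite{Pis}.

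\subsection{Randomized methods}
The next result combines a Gaussian sketch with the iterative Hessian sketch of Pilanci and Wainwright \cite{PW}.

\begin{proposition}\label{random}
Suppose $\|M\|\le L$ and \eqref{lcp} has a solution $x^*$ with $\|x^*\|_0\le s$ and $\|x^*\|_1\le R$. A randomized method finds $x\ge0$ with $f(x)\le f(x^*)+\epsilon$, with probability at least $1-1/n$, using
\[
O\big(s\log n\,\log(2+LR^2/\epsilon)\big)
\]
queries and an exhaustive search over supports of size $s$.
\end{proposition}

\begin{remark}
We comment on the scope of Theorem \ref{lower}.
\begin{itemize}
\item[i)] It applies to any deterministic interior point, smoothing Newton or working set method whose systems have the form in Definition \ref{query}. The step sizes, weights and working sets may be chosen by any rule.
\item[ii)] It does not cover methods that read further information, such as exact leverage scores. Nor does it cover the Hessian systems of \cite{ZSPL}, which contain terms of the form $MDM$.
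\item[iii)] Proposition \ref{random} concerns the number of queries only. Its running time is exponential in $s$.
\end{itemize}
\end{remark}

\section{Conclusion}\label{conc}
For a symmetric positive semidefinite LCP with an $s$-sparse solution, $s\ge2$, the deterministic query complexity at inverse polynomial accuracy is $\min\{(ns)^{1/3},\sqrt n\}$ up to logarithmic factors. The upper bound is attained by a polynomial method that solves only diagonally shifted systems. Two questions remain. Our primal step relies on the objective $f$, and we do not know whether the same upper bound holds for nonsymmetric monotone matrices. We also do not know whether a randomized method with polynomial running time can approach the query bound of Proposition \ref{random}.

\appendix
\section{Proofs of the results in Sections \ref{merit}--\ref{lb}}

\subsection{Proof of Lemma \ref{lem:search}}
If $g=0$, a certificate is returned at once. Otherwise put $\varrho_i:=\delta^{-1}+r_i$, $H_0:=H-\delta^{-1}I\succeq0$ and
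\[
\Theta(r):=\min\{\ip u{(H_0+\Diag(\varrho))u}:\ \ip gu=-E\}.
\]
Consider an iteration that returns no certificate. The rescaled $u$ attains this minimum, and $\Theta(r)<E$. Let $r',\varrho'$ be the updated weights. Every $u'$ with $\ip g{u'}=-E$ satisfies $\ip{u'}{(H_0+\Diag(\varrho))u}=\Theta(r)$. Adding the inequalities
\[
\|u'\|_{H_0}^2\ge2\ip{u'}u_{H_0}-\|u\|_{H_0}^2,\qquad
\varrho_i'u_i'^2\ge2\varrho_iu_iu_i'-\varrho_i^2u_i^2/\varrho_i'
\]
therefore gives
\[
\Theta(r')\ge\Theta(r)+\sum_i\varrho_iu_i^2(1-\varrho_i/\varrho_i')=\Theta(r)+\rho^2\|r'-r\|_1 .
\]
By induction $\rho^2\|r\|_1\le\Theta(r)<E$. Moreover $\rho^2\|r'-r\|_1\le\sum_i\varrho_iu_i^2<E$. So $\rho^2\|r\|_1\le2E$ at all times. This proves 2), since a certificate has $\ip u{(H+\Diag(r))u}=-\ip gu\le E$. It also shows $\delta\|r\|_1\le\nu^3-1$.

A vector that is not stored raises $\delta\|r\|_1$ by more than $\nu^2-1$. This happens at most $\nu$ times, so there are at most $2\nu$ iterations.

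Fix $i$, and in each iteration put $\xi:=\max\{1,|u_i|/\rho\}$. The product of all the values $\xi^2$ is $\delta\varrho_i\le\nu^3$. For a stored vector we have $\xi\le\nu$, so $\xi\le1+\nu\ln\xi/\ln\nu$ by convexity of the exponential. Hence the stored values of $\xi$ sum to at most $2.5\nu$. The average $u$ thus has $\|u\|_\infty\le2.5\rho=\theta$. It also has $\ip gu=-E$ and, by convexity, $\ip u{Hu}\le E$. This proves 1). \qed

\subsection{Proof of Lemma \ref{lem:step}}
Taylor's theorem gives
\begin{equation}\label{taylor}
\big((1+\tau)^{-K}-1\big)/K\le-\tau+2K\tau^2\qquad(|\tau|\le\theta).
\end{equation}
Hence a primal step changes $\Phi_\mu/\mu$ by at most $\ip gu+\frac12\ip u{Hu}$, and 1) follows from Lemma \ref{lem:search}.

Now consider a dual step. The assumptions give $\|p\|_1\le2000Kn\le2^K$, so $\pi_i:=\mu/(x_ib_i)\le2$. Put $\bar w: =w+r$ and $\gamma:=p-x\circ y/\mu$. The equation $(H+\Diag(r))u=-g$ says that $\gamma=\bar w\circ u$. Lemma \ref{lem:search} 2) and the Cauchy--Schwarz inequality yield
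\begin{equation}\label{gam}
\sum_i\frac{\gamma_i^2}{\bar w_i}\le\delta n,\qquad
\|\gamma\|_1\le\Big(\delta n\big(n/\delta+4K\|p\|_1+50K^2\delta n\big)\Big)^{1/2}\le2n .
\end{equation}
Write $b_i^+=(1+\tau_i)b_i$. Then $\tau_i$ is the projection of $\delta(y_i/b_i-1)$ onto $[-\theta,\delta]$, and
\[
y_i/b_i=\pi_i(p_i-\gamma_i).
\]

\emph{The penalty.} Let $p^+$ be the new value of $p$, and put $\chi_i:=(p_i^+-p_i)/K+\delta p_i/2$. Since $-\tau_i\le\delta+\min\{\theta,2\delta|\gamma_i|\}$, inequality \eqref{taylor} gives
\[
\chi_i\le2.5\,\delta p_i+2p_i\min\{\theta,2\delta|\gamma_i|\}.
\]
We distinguish three cases.
\begin{itemize}
\item If $p_i\le4$, then $\chi_i\le10\delta+16\delta|\gamma_i|$.
\item If $p_i>4$ and $\gamma_i\le p_i/2$, then $y_i/b_i\ge2$ and $\tau_i=\delta$. So $\chi_i\le0$ by \eqref{taylor}.
\item If $p_i>4$ and $\gamma_i>p_i/2$, then $2.5\,\delta p_i\le5\delta\gamma_i$. When $r_i>w_i$, we have $2p_i\theta\le r_i/(4K^2)$. When $r_i\le w_i$, we have
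\[
\frac{\gamma_i^2}{\bar w_i}\ge\frac14\min\Big\{\delta\gamma_i^2,\frac{\gamma_i^2}{4Kp_i}\Big\}\ge\frac{p_i}{32}\min\{2\delta\gamma_i,\theta\}.
\]
\end{itemize}
In all cases $\chi_i\le10\delta+16\delta|\gamma_i|+64\gamma_i^2/\bar w_i+r_i/(4K^2)$. Summing and using \eqref{gam}, we obtain
\begin{equation}\label{pen}
(\|p^+\|_1-\|p\|_1)/K\le-\delta\|p\|_1/2+120\,\delta n .
\end{equation}
Part 3) follows, because $b^+\le(1+\delta)b$ and $\frac14\ip b{x^*}\le2000\mu n$.

\emph{The term $\ip b{x^*}$.} The vector $y$ is the gradient of $f$ at $x+x\circ u$, and $\|x\circ u\|_M^2\le\mu\delta n$. Expanding $f(x)$ and $f(x^*)$ at that point gives
\[
f(x)-f(x^*)\le\ip y{x-x^*}+\mu\delta n/2\le-\ip y{x^*}+\mu(\|p\|_1+3n).
\]
An index that is not clipped has $b_i^+\le(1-\delta)b_i+\delta y_i$. A clipped index has $y_i<0$, hence $\gamma_i>p_i$ and $|y_i|\le2b_i\gamma_i$. For such an index,
\[
b_i^+\le(1-\delta)b_i\le(1-\delta)b_i+\delta y_i+2\delta b_i\gamma_i .
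\]
If the step is not bad, the last terms contribute at most $2\delta\mu\|\gamma\|_1\le4\delta\mu n$ to $\ip{b^+}{x^*}$. Therefore
\[
\ip{b^+-b}{x^*}\le-\delta\big(\ip b{x^*}+f(x)-f(x^*)\big)+\delta\mu(\|p\|_1+7n).
\]
Combine this with \eqref{pen}. The quantity $\mu n\Lambda$ changes by at most
\[
-\tfrac\delta4\big(f(x)-f(x^*)+\ip b{x^*}+\mu\|p\|_1\big)+122\,\delta\mu n\le\delta\mu n(122-\Lambda/4),
\]
which is 2).

Finally, let $s\ge\sqrt n$ and suppose $i$ is clipped. Then $p_i<\gamma_i$, so \eqref{gam} and \eqref{par} give $\gamma_i^2\le\delta n\bar w_i\le2n+\sqrt n\,\gamma_i$. Thus $\gamma_i\le2\sqrt n$, and $\delta(1-y_i/b_i)\le\delta(1+4\sqrt n)<\theta$. This contradiction proves 4). \qed

\subsection{Proof of Theorem \ref{upper}}
The vectors $x$ and $b$ stay positive. If some iterate has $f(x)<f(x^*)$ we are done, so assume that none does. Initially $\Lambda\le3$. We show that a phase which starts with $\Lambda\le1000$ has $\Lambda\le500$ after its last step. Halving $\mu$ then at most doubles $\Lambda$.

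Let $s<\sqrt n$, and consider
\[
\Upsilon:=\sum_{i\in\supp(x^*)}\max\{0,\ln(2b_ix_i^*/\mu)\}.
\]
At the start of the phase, $\Upsilon\le s\ln(8000n)\le sK$. In one step each term rises by at most $\delta$, and in a bad step some term falls by at least $\theta$. So the phase has at most $s(K+1101)/\theta\le150sK^2=0.0015/\delta$ bad steps. If $s\ge\sqrt n$, there are none as long as $\Lambda\le2000$, by Lemma \ref{lem:step} 4).

By Lemma \ref{lem:step} 1) and 2), a step that is not bad leads to a value of at most $\max\{\Lambda-\delta/2,490\}$. By induction, after $k$ steps of which $j$ are bad,
\[
\Lambda\le\max\{1000-(k-j)\delta/2,\ 490\}+2120\,\delta j .
\]
The last term is below $4$. Hence Lemma \ref{lem:step} applies throughout, and $\Lambda\le500$ when $k=\lceil1100/\delta\rceil$. After the last phase we get $f(x)-f(x^*)\le1000\mu n\le\epsilon$.

Put $\bar s:=\min\{s,\sqrt n\}$. The number of systems in a phase is
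\[
O(\nu/\delta)=O\big(\bar sK^2+(n\bar s)^{1/3}K^{4/3}\big)=O(N(n,s)K^2),
\]
because $\bar s\le(n\bar s)^{1/3}=N(n,s)$. \qed

\subsection{Proof of Corollary \ref{cor}}
1) Put $\tau:=\min\{x_i,(Mx+q)_i/L\}$. Then $x-\tau e_i\ge0$ and $f(x-\tau e_i)\le f(x)-L\tau^2/2$. Hence $L\tau^2/2\le\epsilon$.

2) Optimality of $x^*$ gives $\|x-x^*\|_M^2\le2(f(x)-f(x^*))$. Hence $\|x-x^*\|<\xi/2$.

3) Put $\eta:=\|Ax-d\|$. Theorem \ref{upper} gives $\ip cx+\beta\eta^2/2\le\ip c{x^*}+\epsilon$, and duality gives $\ip cx\ge\ip c{x^*}-Y\eta$. Both claims follow. \qed

\subsection{Proof of Theorem \ref{lower}}
Symbols introduced in this subsection are local to it. Put $\ell:=\ln n$ and $t:=\lfloor N(n,s)/\ell^8\rfloor$. We treat the output $x$ as a final query with $\mathcal Z=\{x\}$, so there are at most $t$ queries. After replacing $s$ by $\min\{s,t\}$, we have
\[
2\le s\le t,\qquad t^3\le ns/\ell^{15},\qquad t^2\le n/\ell^{15}.
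\]
Set
\[
\sigma:=4s,\qquad \beta:=t\ell^4,\qquad \lambda:=\beta/n,\qquad \alpha:=n/(t\ell^5),\qquad \pi:=1/(\sigma^2\ell).
\]
Then
\begin{equation}\label{rel}
\sigma\le\beta,\qquad\sigma=o(\alpha),\qquad\alpha\lambda=1/\ell,\qquad\beta\lambda\le\ell^{-7},\qquad\beta n/s\le\alpha^2/\ell .
\end{equation}

\paragraph{Step 1: the state of the adversary.}
The current matrix is $M=ee^\top+\sum_ja_ja_j^\top$. We keep a vector $h$, and write $v:=\sum_ja_j$ and $g:=h-v$. Let $U$ be the span of the answers $z$ given so far. We maintain the invariant
\begin{equation}\label{inv}
g\perp U,\qquad\text{and each new $a_j$ is orthogonal to the current $U$.}
\end{equation}
The second condition leaves $Mz$ unchanged for all earlier answers $z$. So these answers remain correct for the final matrix.

We also keep a growing subspace $V$, into which every answer is put, a set $F$ of \emph{live} indices, and a \emph{pool} $P\subseteq F$. Initially there is no $a_j$, and $h=e$, $V=\{0\}$, $F=\{1,\dots,n\}$, $P=\emptyset$. To \emph{discard} an index is to remove it from $F$ and $P$ for good.

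Give index $i$ the weight $\omega_i=\sigma$ on $P$, $\omega_i=1$ on $F\setminus P$, and $\omega_i=n^{-10}$ outside $F$. Write $\Omega:=\Diag(\omega)$, $\omega(H):=\sum_{i\in H}\omega_i$ and $|y|^2:=\sum_iy_i^2/\omega_i$. For a basis matrix $B$ of $V$, define
\[
G:=B(B^\top\Omega B)^{-1}B^\top,\qquad\Pi:=I-\Omega G,
\]
with $G=0$ if $V=\{0\}$. The range of $\Pi$ is $V^\perp$, and
\[
|\Omega Gy|^2=\ip y{Gy},\qquad\omega_iG_{ii}\le1,\qquad\textstyle\sum_i\omega_iG_{ii}=\dim V .
\]
To \emph{flatten} is to discard indices $i\in F$ with $G_{ii}>\lambda$, one at a time and updating $G$, until none is left. Afterwards, for each $i\in F$, the vector $\Omega Ge_i=e_i-\Pi e_i$ satisfies
\begin{equation}\label{flat}
|\Omega Ge_i|^2\le\lambda,\qquad
|(\Omega Ge_i)_k|\le\begin{cases}\lambda\omega_k,&k\in F,\\ n^{-5},&k\notin F.\end{cases}
\end{equation}
In particular $\|\Pi e_i\|\le2$. Every pool will have at most $2\pi n$ elements.

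\paragraph{Step 2: thinning a vector.}

\begin{lemma}\label{thin}
In a flattened state, let $Q\succeq0$ and $\kappa:=\max_{i\in F}\|\Pi e_i\|_Q$. For every $y$ there are $H\subseteq F$ and $\zeta\perp V$ such that $y+\zeta$ vanishes on $F\setminus H$, and
\[
\omega(H)=O(\ell n/\beta),\qquad\|\zeta\|_Q=O(\kappa\sqrt\beta\,|y|),\qquad\|\zeta\|=O(\sqrt\beta\,|y|).
\]
\end{lemma}

\begin{proof}
Sample each $i\in F$ independently with probability $\omega_i/\beta$. The expected weight of the sample is at most $2n/\beta$. Let $\Xi$ be the diagonal matrix with entries $\beta/\omega_i$ on the sample, $0$ on the rest of $F$, and $1$ outside $F$.

The vector $\varepsilon:=(\Xi-I)y$ is supported on $F$ and has independent centred entries. Hence
\[
\mathbb E\|\varepsilon\|^2\le\beta|y|^2,\qquad
\mathbb E\|\Pi\varepsilon\|_Q^2\le\kappa^2\beta|y|^2,\qquad
\mathbb E|\Omega G\varepsilon|^2\le\lambda\beta|y|^2 .
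\]
By Markov's inequality, some sample meets these three bounds and the weight bound within a factor $5$. For that sample $y+\Pi\varepsilon=\Xi y+y'$, where $y':=-\Omega G\varepsilon$ has $|y'|\le|y|/2$ by \eqref{rel}.

Repeat the argument with $y'$ in place of $y$, and so on, for $O(\ell)$ rounds. This leaves a remainder $\bar y\in\Omega V$ with $|\bar y|\le n^{-2}|y|$.

To remove the remainder, choose $B$ with $B^\top\Omega B=I$ and write $\bar y=\Omega B\varphi$, so that $\|\varphi\|=|\bar y|$. The matrix $B^\top\Xi\Omega B$ has mean $I$. Its random terms have norm at most $\beta\lambda$, and its deterministic part can be split into terms as small. By Proposition \ref{facts} 1), some sample of weight at most $10n/\beta$ has $B^\top\Xi\Omega B\succeq\frac12I$. Solve $B^\top\Xi\Omega B\psi=\varphi$ and put $\varepsilon:=(\Xi-I)\Omega B\psi$. This vector is supported on $F$, and
\[
\bar y+\Pi\varepsilon=\Xi\Omega B\psi,\qquad\|\varepsilon\|_1\le n\beta\|\psi\|\le2|y| .
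\]
Let $H$ be the union of all the samples, and let $\zeta$ be the sum of all the vectors $\Pi\varepsilon$. The stated bounds follow by summing geometric series.
\end{proof}

The construction proceeds in \emph{epochs}. An epoch consists of one opening move followed by answering moves. Each move adds one $a_j$ and names a \emph{spare} index. The last spare of an epoch is its \emph{survivor}.

Let $h^0$ be the value of $h$ just after the latest opening move. Define two drift vectors,
\[
d:=(h-e)\circ1_{F\setminus P},\qquad d':=(h-h^0)\circ1_F .
\]
After each move we discard the spare, every $i\in F\setminus P$ with $|d_i|>1/2$, and every $i\in P$ with $|d_i'|>\sigma/2$.

In Steps 3--5 we assume inductively that at most $s$ epochs have been opened and that $|F|\ge n/2$. Step 5 verifies both assumptions. Each move, and each ending of an epoch, adds $O(1)$ vectors to $V$. Hence $\dim V=O(t)$.

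\paragraph{Step 3: the opening move.}
Discard what remains of the old pool. Put $d$ into $V$, together with the unit vector of the previous survivor if there is one. Then flatten.

Sample $P'\subseteq F$ by taking each index independently with probability $\pi$, and put $\xi:=1_{P'}-\pi1_F$. Note that $\pi n\to\infty$. By the inequalities of Chebyshev and Markov, we can fix a sample with
\begin{equation}\label{pool}
\pi n/4\le|P'|\le2\pi n,\qquad\ip\xi{G\xi}=O(\pi t),\qquad\textstyle\sum_{i\in P'}G_{ii}=O(\pi t).
\end{equation}
Choose any $k\in P'$ as the spare, and put
\[
\Gamma:=\sigma\Pi\xi,\qquad\Delta:=\Gamma-\sigma\Pi e_k .
\]
Replace $h$ by $h+\Delta$, and add the vector $a:=g+\Delta-3\Gamma$. The new value of $g$ is $3\Gamma$, so \eqref{inv} is preserved. Finally set $P:=P'$.

We record the effect of this move, with $\Omega$ and $G$ taken before the pool is set. On $F$, the entries of $\sigma\Omega G\xi$ are at most $\sigma\sqrt{\lambda\ip\xi{G\xi}}=o(1)$ in absolute value. Also $\sigma\pi=o(1)$ and $\sigma\lambda=o(1)$. Thus, entrywise on $F$,
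\[
\Gamma=\sigma1_{P'}+o(1),\qquad\Delta=\sigma1_{P'\setminus\{k\}}+o(1).
\]
Outside $F$ the entries of $\Delta$ are $O(n^{-4})$. Before the move, $h_i\in[1/2,3/2]$ on $F$. After it, $h_i\in[\sigma,\sigma+2]$ on $P'\setminus\{k\}$, while $h_k$ has changed by $o(1)$. Moreover,
\begin{equation}\label{signs}
v_i\le-\sigma\quad(i\in P'),\qquad0\le v_i\le2\quad(i\in F\setminus P').
\end{equation}

By \eqref{pool} and \eqref{flat}, the squares of the entries of $\Gamma$ and of $\Delta$ on $F\setminus P'$ sum to
\[
O(\sigma^2\pi^2n+\sigma^2\pi t+\sigma^2\lambda)=O(n/(s\ell)).
\]
So $|\Gamma\circ1_F|^2=O(n/(s\ell))$ in the new weights. Since $\Delta$ is orthogonal to the vector $d$ that was put into $V$, we also have $\sum_{i\in F\setminus P'}d_i\Delta_i=O(\sigma|P'|)$. Therefore
\begin{equation}\label{dopen}
\text{an opening move raises $|d|^2$ by at most $O(n/(s\ell))$.}
\end{equation}

\paragraph{Step 4: the answering move.}
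Let $z_0$ be the answer to the next query for the current $M$. Let $C$ be a basis matrix of the direction space of $\mathcal Z$, and put
\[
Q:=C\big(C^\top(M+D)C\big)^{-1}C^\top,
\]
with $Q=0$ if $\mathcal Z$ is a point. If $aa^\top$ is added to $M$, the answer becomes $z_0$ plus a multiple of $Qa$.

Put $z_0$, $Qg$, $\Omega^{-1}d$ and $\Omega^{-1}d'$ into $V$, and flatten. The epoch now ends if it already has $\lceil t\ell/s\rceil$ answering moves, or if its pool has lost half of its original elements. In that case we make an opening move and take up the same query again.

Otherwise choose $i\in F$ attaining $\kappa=\max_{j\in F}\|\Pi e_j\|_Q$. Let $y$ be the restriction of $g+\frac\alpha2\Pi e_i$ to $F\setminus\{i\}$, extended by zeros. The vectors $a_j$ from earlier answering moves vanish on $F$, as we arrange below. Hence $g=3\Gamma+d'$ on $F$. By \eqref{danswer} below, applied to the earlier moves of the epoch, $|d'|^2=O(\alpha t\ell/s)$. It follows that $|y|^2=O(n/s)$.

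Apply Lemma \ref{thin} to $y$, and add $i$ to $H$. By \eqref{rel},
\[
\omega(H)=O(n/(t\ell^3)),\qquad\|\zeta\|_Q\le o(1)\,\alpha\kappa,\qquad\|\zeta\|=o(\alpha).
\]
Add the vector
\[
a:=g+\eta,\qquad\text{where }\ \eta:=\tfrac\alpha2\Pi e_i+\zeta .
\]
It is orthogonal to $U$ and vanishes on $F\setminus H$.

The pool still has weight at least $n/(32s\ell)>\omega(H)$, so we can choose a spare $k\in P\setminus H$. For $\vartheta\in[0,1]$ put
\[
\Delta(\vartheta):=\vartheta\alpha\Pi e_i-\tau(\vartheta)\Pi e_k,
\]
where $\tau(\vartheta)$ is determined by $h_k+\Delta_k(\vartheta)=1$. Since $h_k\in[\sigma/2,2\sigma]$, the bounds \eqref{flat} show that $\tau$ is well defined and continuous, with $|\tau|\le3\sigma=o(\alpha)$. Hence, uniformly in $\vartheta$,
\[
\ip{\Delta(\vartheta)-\eta}{\eta}_Q=\alpha^2\kappa^2\big(\vartheta/2-1/4+o(1)\big).
\]
So the left side vanishes for some $\vartheta\in[0,1]$. Fix this value, write $\Delta:=\Delta(\vartheta)$, and replace $h$ by $h+\Delta$.

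The new value of $g$ is $\Delta-\eta$. It is orthogonal to $Q\eta$, and also to $V$, which contains $z_0$ and the old $Qg$. It is therefore orthogonal to the answer for the new matrix. Give that answer and discard $H$. The invariant \eqref{inv} is preserved.

By \eqref{flat}, we have $|\Delta_j|\le2\omega_j/\ell$ on $F\setminus\{i,k\}$ and $\Delta_i\ge-2\omega_i/\ell$. Outside $F$ the entries of $\Delta$ are $O(n^{-4})$. In addition,
\[
\textstyle\sum_{j\in F\setminus\{i,k\}}\Delta_j^2/\omega_j=O(\alpha^2\lambda)=O(\alpha).
\]
The vector $\Delta$ is orthogonal to the vectors $\Omega^{-1}d$ and $\Omega^{-1}d'$ that were put into $V$, and their entries are at most $1$ in absolute value. In these two inner products, the indices $i$ and $k$ contribute $O(\alpha)$, and the indices removed by the flattening contribute $o(1)$. So the sums over $F\setminus\{i,k\}$ are $O(\alpha)$ as well. Since $i$ and $k$ are discarded,
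\begin{equation}\label{danswer}
\text{an answering move raises each of $|d|^2$ and $|d'|^2$ by at most $O(\alpha)$.}
\end{equation}

\paragraph{Step 5: bookkeeping.}
Consider $\ln\det(B^\top\Omega B)$ for an orthonormal basis $B$ of $V$. It starts at $0$ and is always at least $-O(t\ell)$. It changes as follows.
\begin{itemize}
\item A new dimension of $V$ raises it by at most $\ln\sigma$.
\item A new pool raises it by at most $\sigma\sum_{i\in P'}G_{ii}=O(t/s)$, by concavity and \eqref{pool}.
\item A discard never raises it. Discarding $i$ during a flattening multiplies the determinant by $1-(\omega_i-n^{-10})G_{ii}\le\exp(-\omega_i\lambda/2)$.
\end{itemize}
Hence the total weight discarded by flattening is $O(t\ell/\lambda)=O(n/\ell^3)$.

An epoch has at most $2t\ell/s$ answering moves. Their sets $H$ and the spares have total weight $O(n/(s\ell^2))$. A pool index discarded for its drift lowers $|d'|^2$ by at least $\sigma/4$. So by \eqref{danswer}, such indices have total weight $O(n/(s\ell^4))$ in each epoch.

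A pool starts with weight at least $n/(16s\ell)$. If it loses half of its elements, it must therefore lose weight at least $n/(64s\ell)$ to flattening. This can happen in only $O(s/\ell^2)$ epochs. At most $s/\ell$ epochs end because of their length. Thus the number $L$ of epochs is at most $1+\lfloor O(s/\ell)\rfloor$, which is at most $s-1$ for large $n$.

By \eqref{dopen} and \eqref{danswer}, the total increase of $|d|^2$ is $O(n/\ell)$. So $O(n/\ell)$ indices outside the pools are discarded for their drift. The flattenings, the sets $H$ and the pools also remove $O(n/\ell)$ indices. Hence $|F|=n-O(n/\ell)$ at all times, which closes the induction.

\paragraph{Step 6: the sparse solution.}
Let $k_1,\dots,k_L$ be the survivors, and let $k_0$ belong to the final set $F\setminus P$. Every $a_j$ from an answering move vanishes at these $L+1\le s$ indices. To see this, note that $k_0$ is always in $F\setminus H$. The same holds for $k_m$ in every answering move up to the end of epoch $m$. From the next opening move on, $e_{k_m}\in V$ and $g_{k_m}=0$, so $g+\eta$ vanishes at $k_m$.

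Let $v^m$ be the value of $v$ just after the $m$th opening move. By the previous paragraph, a vector supported on $\{k_0,\dots,k_L\}$ is orthogonal to all the $a_j$ once it is orthogonal to $v^1,\dots,v^L$. We have
\[
v^m_{k_m}\le-\sigma,\qquad 0\le v^m_{k_j}\le2\quad(j\ne m).
\]
For $j\ge m$ and for $j=0$ this is \eqref{signs}. For $1\le j<m$ we have $v^m_{k_j}=h_{k_j}$, and a spare has $h_{k_j}\in[1/4,2]$.

Put $x^*_{k_0}=1$ and consider the equations
\[
x^*_{k_m}=\sum_{j\ne m}\frac{v^m_{k_j}}{|v^m_{k_m}|}\,x^*_{k_j},\qquad m=1,\dots,L .
\]
Their coefficients are nonnegative, with row sums at most $2s/\sigma=1/2$. The Neumann series therefore gives a nonnegative solution. Set the other entries of $x^*$ to zero, and scale so that $\ip e{x^*}=1$. Then $Mx^*=e$, which proves 1).

\paragraph{Step 7: the output.}
Every index has $h_i\ge1/2-o(1)$ while it is live and at the moment it is discarded. Afterwards $h_i$ changes by $o(1)$ in total. So $h\ge e/4$. The output $x\ge0$ lies in $U$, and \eqref{inv} gives
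\[
\textstyle\sum_j\ip{a_j}x=\ip hx\ge\ip ex/4 .
\]
The number of vectors $a_j$ is $J\le2t$. By the Cauchy--Schwarz inequality,
\[
f(x)-f(x^*)=\frac12(\ip ex-1)^2+\frac12\sum_j\ip{a_j}x^2\ge\frac1{2(1+16J)}>\frac1n .
\]
Finally, the vectors $\Gamma$, $\Delta$ and $\eta$ all have norm $O(n)$. So do all values of $g$, and hence all the $a_j$. Thus $\|M\|=O(tn^2)\le n^3$. \qed

\subsection{Proof of Proposition \ref{random}}
If $\epsilon\ge LR^2$, then $x=0$ suffices. Otherwise put $\tau:=\epsilon/(10R^2)$, and let $\tau_j$ run over the numbers $\exp(j/10)$, $j\in\mathbb Z$, that lie in $[\tau/200,200L]$. For independent standard Gaussian vectors $\xi_j$, the vector
\[
\textstyle\sum_j\sqrt{\tau_j/10}\;M(M+\tau_jI)^{-1}\xi_j
\]
costs $O(\log(L/\tau))$ queries. Let $\Sigma$ be its covariance.

An eigenvalue $\lambda>0$ of $M$ gives the eigenvalue $\frac\lambda{10}\sum_j\phi(\tau_j/\lambda)$ of $\Sigma$, where $\phi(y):=y/(1+y)^2$. As a function of $\ln y$, the function $\phi$ is unimodal, with integral $1$ and maximum $1/4$. So the sum of $\frac1{10}\phi(\tau_j/\lambda)$ over all integers $j$ is within $1/40$ of $1$. For $\lambda\ge\tau$, the omitted terms total less than $0.011$. Thus
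\[
0.96M-\tau I\preceq\Sigma\preceq1.03M .
\]

Let $\widehat\Sigma$ be the empirical second moment matrix of $O(s\log n)$ such vectors. Apply Proposition \ref{facts} 2) and a union bound over supports. With probability at least $1-1/n$, the quadratic form of $\widehat\Sigma$ is within a factor $1\pm0.1$ of that of $\Sigma$ on all $2s$-sparse vectors. On those vectors, $\widehat M:=1.2(\widehat\Sigma+\tau I)$ satisfies
\[
\|z\|_M^2\le\|z\|_{\widehat M}^2\le1.36\|z\|_M^2+1.2\tau\|z\|^2 .
\]

Start from $x=0$. Given $x$, let $x^+$ minimize $\ip{Mx+q}{z-x}+\frac12\|z-x\|^2_{\widehat M}$ over all $z\ge0$ with $\|z\|_0\le s$ and $\|z\|_1\le R$. This costs one query. Compare with $z=x^*$, and use $\|x-x^*\|_M^2\le2(f(x)-f(x^*))$ and $\|x-x^*\|^2\le2R^2$. This gives
\[
f(x^+)-f(x^*)\le0.36\,(f(x)-f(x^*))+0.12\,\epsilon .
\]
Since $f(0)-f(x^*)\le LR^2/2$, it suffices to perform $O(\log(2+LR^2/\epsilon))$ iterations. \qed

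\end{document}
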